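# ONE RECURSION FOR FRANK-WOLFE WITH WEIGHTED AVERAGE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Li, and Giannakis proved that the Frank-Wolfe (FW) algorithm retains its $\mathcal O(LD^2/k)$ rate under short-term, exponential, and long-term averaging of gradients. Existing proofs treat these schemes separately, and two of them estimate how far the averaged gradient is from the true one. This note derives all three guarantees from one recursion, with no such estimate. The idea is to add the error of the lower bound to the optimality error, weighted by the ratio of step size to averaging parameter. The sum obeys the recursion of vanilla FW whenever that ratio is nonincreasing.

***Index Terms*—** Frank-Wolfe method, gradient averaging, Lyapunov function, convex optimization

## 1. INTRODUCTION

The problem of interest is

$$f^*:=\min_{\mathbf x\in\mathcal X} f(\mathbf x) \tag{1}$$

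with $f$ smooth and convex, and $\mathcal X\subset\mathbb R^d$ compact and convex. The FW method [1, 2] solves (1) by minimizing one linear function over $\mathcal X$ per iteration. Zhang, Li, and Giannakis [3] take the slope of this function to be a weighted average of past gradients. Their main result [3, Theorems 1–3] is an $\mathcal O(LD^2/k)$ bound at every iteration for three schemes. It bounds the optimality error under short-term (FW-SA) and exponential (FW-EA) averaging, and the larger *generalized FW gap* under long-term averaging (FW-LA).

Two different arguments have been used for this result. For FW-SA and FW-EA, one shows that the averaged gradient tracks the current one, as in stochastic FW [4], and then analyzes FW with an inexact subproblem. This is the role of [3, Lemmas 2 and 3], and the recent multiobjective extension [5] proceeds likewise. For FW-LA, the tracking estimate does not decay. There one follows the minimum of an averaged lower model [6, 7, 8]. This second argument is short, but it ties the step size to the averaging parameter, which excludes the first two schemes.

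We remove that tie by weighting the two parts of the generalized gap differently. Related weighted merit functions appear in the analysis of averaged subgradient methods [9], nested stochastic approximation [10, eq. (3.15)], and the Lion optimizer [11]. To our knowledge, such a weighting has not been used to obtain the rates in [3]. It has three consequences.

i) One lemma and one telescoping sum prove all three theorems of [3], and the tracking argument is eliminated.

ii) Every scheme has the leading constant $2$ of vanilla FW, under a single monotonicity condition on its parameters.

iii) FW-SA and FW-EA acquire computable $\mathcal O(1/k)$ accuracy certificates.

The simplification concerns the three-part result as a whole, and its FW-SA and FW-EA parts. For FW-LA alone, our argument reduces to that of [7, 8], and we claim no shorter proof of that case.

**Notation.** Vectors are set in bold, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|$ is its norm.

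## 2. PRELIMINARIES

The hypotheses are those of [3], and they remain in force throughout.

**Assumption 1.** *(Smoothness.) For all $\mathbf x,\mathbf y\in\mathcal X$, $\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$.*

**Assumption 2.** *(Convexity.) For all $\mathbf x,\mathbf y\in\mathcal X$, $f(\mathbf y)\ge f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle$.*

**Assumption 3.** *(Feasible set.) $\mathcal X$ is a compact convex set of diameter $D$.*

Integrating Assumption 1 along the segment between $\mathbf x,\mathbf y\in\mathcal X$ gives the usual inequality

$$f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2. \tag{2}$$

No other outside result is needed.

## 3. A COMMON ANALYSIS OF AVERAGED GRADIENTS

This section recalls the algorithm and its parameters, and then proves the three guarantees together.

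### 3.1. Averaged gradients

Given $\mathbf x_0\in\mathcal X$ and $\mathbf g_0=\nabla f(\mathbf x_0)$, the method [3, Alg. 2] computes for $k\ge0$

$$
\begin{aligned}
\mathbf g_{k+1}&=(1-\delta_k)\mathbf g_k+\delta_k\nabla f(\mathbf x_k),\\
\mathbf v_{k+1}&\in\arg\min_{\mathbf x\in\mathcal X}\langle\mathbf g_{k+1},\mathbf x\rangle,\\
\mathbf x_{k+1}&=(1-\eta_k)\mathbf x_k+\eta_k\mathbf v_{k+1}.
\end{aligned} \tag{3}
$$

Since $\mathbf g_1=\nabla f(\mathbf x_0)$ for every value of $\delta_0$, we set $\delta_0=1$ without changing any iterate. All $\delta_k$ and $\eta_k$ lie in $(0,1]$.

**Geometric interpretation.** Let $\ell_k(\mathbf x):=f(\mathbf x_k)+\langle\nabla f(\mathbf x_k),\mathbf x-\mathbf x_k\rangle$ be the tangent plane at $\mathbf x_k$. Average these planes in the same way as the gradients:

$$\Phi_0\equiv f^*,\qquad \Phi_{k+1}:=(1-\delta_k)\Phi_k+\delta_k\ell_k,\qquad m_k:=\min_{\mathbf x\in\mathcal X}\Phi_k(\mathbf x). \tag{4}$$

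Because $\delta_0=1$, the constant $\Phi_0$ drops out at the first step. Thus, for $k\ge1$, $\Phi_k$ is the model in [3, eq. (2)].

Every $\ell_k$ lies below $f$ on $\mathcal X$, and hence so does every $\Phi_k$. Comparing (4) with (3) also shows that $\Phi_k$ is affine with slope $\mathbf g_k$ for $k\ge1$. Therefore

$$m_k\le f^*\quad\text{and}\quad m_{k+1}=\Phi_{k+1}(\mathbf v_{k+1}),\qquad\forall k\ge0. \tag{5}$$

The generalized FW gap is $G_k:=f(\mathbf x_k)-m_k$. It is the sum of two nonnegative terms: the optimality error $f(\mathbf x_k)-f^*$, and the error $f^*-m_k$ of the lower bound.

### 3.2. Parameter choices

The analysis depends on the averaging scheme only through the ratio

$$\rho_k:=\eta_k/\delta_k .$$

Table 1 shows that this ratio is nonincreasing for each scheme in [3].

**Table 1.** The three schemes, with $\delta_0=1$

| Scheme | $\delta_k\ (k\ge1)$ | $\eta_k$ | $\rho_0$ | $\rho_k\ (k\ge1)$ |
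|---|---|---|---|---|
| FW-SA | $\frac{4k}{4k+1}$ | $\frac2{k+2}$ | $1$ | $\frac2{k+2}\left(1+\frac1{4k}\right)\le\frac56$ |
| FW-EA | $0.8$ | $\frac2{k+3}$ | $\frac23$ | $\frac5{2(k+3)}\le\frac58$ |
| FW-LA | $\frac2{k+2}$ | $\frac2{k+2}$ | $1$ | $1$ |

### 3.3. Convergence of FW-SA, FW-EA, and FW-LA

The number $\ell_k(\mathbf v_{k+1})$ controls both ends of the gap. When it is small, the objective falls at rate $\eta_k$. When it is large, the lower bound rises at rate $\delta_k$. We can therefore cancel it instead of estimating it, by working with

$$E_k:=f(\mathbf x_k)-f^*+\rho_k\,(f^*-m_k). \tag{6}$$

**Lemma 1.** *If $\rho_{k+1}\le\rho_k$, then*

$$E_{k+1}\le E_k-\eta_kG_k+\tfrac12\eta_k^2LD^2. \tag{7}$$

*Proof.* Applying (2) to the step $\mathbf x_{k+1}-\mathbf x_k=\eta_k(\mathbf v_{k+1}-\mathbf x_k)$ gives

$$f(\mathbf x_{k+1})-f(\mathbf x_k)\le\eta_k\big[\ell_k(\mathbf v_{k+1})-f(\mathbf x_k)\big]+\tfrac12\eta_k^2LD^2. \tag{8}$$

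Evaluating (4) at $\mathbf v_{k+1}$, and using (5) and $\Phi_k(\mathbf v_{k+1})\ge m_k$, gives

$$m_k-m_{k+1}\le\delta_k\big[m_k-\ell_k(\mathbf v_{k+1})\big]. \tag{9}$$

Add $\rho_k$ times (9) to (8). On the right, $\ell_k(\mathbf v_{k+1})$ cancels and leaves $-\eta_kG_k+\frac12\eta_k^2LD^2$. The left side is

$$E_{k+1}-E_k+(\rho_k-\rho_{k+1})(f^*-m_{k+1})\ \ge\ E_{k+1}-E_k.\qquad\square$$

Inequalities (8) and (9) are the ones used for FW-LA in [7, 8], and (9) is the "be the leader" step of online learning [12]. What we add is the weight $\rho_k$.

**Theorem 1.** *Let $\eta_k=\frac2{k+k_0}$ with $k_0\ge2$, and let $\{\rho_k\}_{k\ge0}$ be nonincreasing. Then, for every $k\ge1$,*

$$f(\mathbf x_k)-f^*\le E_k\le B_k:=\frac{2kLD^2+(k_0-1)(k_0-2)\big(f(\mathbf x_0)-f^*\big)}{(k+k_0-1)(k+k_0-2)}. \tag{10}$$

*Proof.* Since $0<\rho_k\le\rho_0=\eta_0\le1$ and $m_k\le f^*$, we have $f(\mathbf x_k)-f^*\le E_k\le G_k$. Lemma 1 thus yields the recursion of vanilla FW,

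$$E_{k+1}\le(1-\eta_k)E_k+\tfrac12\eta_k^2LD^2 .$$

Multiplying by $n(n-1)$, where $n=k+k_0$, we obtain

$$n(n-1)E_{k+1}\le(n-1)(n-2)E_k+2LD^2. \tag{11}$$

Summing over the first $k$ iterations and using $E_0=f(\mathbf x_0)-f^*$ gives (10). $\square$

Theorems 1–3 and Corollary 1 of [3] now follow by substitution.

**Corollary 1.** *For every $k\ge1$,*

$$
\begin{aligned}
\text{FW-SA:}\quad& f(\mathbf x_k)-f^*\le\frac{2LD^2}{k+1},\\
\text{FW-EA:}\quad& f(\mathbf x_k)-f^*\le\frac{2LD^2}{k+2}+\frac{2\big(f(\mathbf x_0)-f^*\big)}{(k+1)(k+2)},\\
\text{FW-LA:}\quad& f(\mathbf x_k)-f^*\le f(\mathbf x_k)-\Phi_k(\mathbf v_k)\le\frac{2LD^2}{k+1}.
\end{aligned}
$$

*Proof.* By Table 1, Theorem 1 applies with $k_0=2,3,2$, respectively. For FW-LA, $\rho_k=1$, so $E_k=f(\mathbf x_k)-\Phi_k(\mathbf v_k)$. $\square$

**The initial error in FW-EA.** The $\mathcal O(1/k^2)$ term arises because $\eta_0<1$, and no proof can remove it. Take $\mathcal X=[0,1]$, $f(x)=x$, and $x_0=1$. Then $v_k=0$ for all $k\ge1$, and

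$$f(x_k)-f^*=\prod_{j=0}^{k-1}\frac{j+1}{j+3}=\frac2{(k+1)(k+2)},$$

while Assumption 1 holds for arbitrarily small $L>0$. The $\mathcal O(LD^2/k)$ in [3, Theorem 2] must therefore absorb the initial error, as the constant in [5, Theorem 4.11] does explicitly. Corollary 1 thus gives that theorem at full strength.

### 3.4. Convergence of the generalized gap

The proof of the main result is complete. Lemma 1 also bears on a question raised in [3, Sec. 5], namely the behavior of the generalized gap of FW-EA. Part i) below adapts the summation argument of [2, Theorem 2]. Part ii) keeps the best lower bound found so far, as is done for vanilla FW in [13].

**Corollary 2.** *Under the conditions of Theorem 1, for every $k\ge1$:*

*i) $\displaystyle\min_{k\le\tau<2k+k_0}G_\tau\le B_k+\frac{2LD^2}{k+k_0}$, if $k_0$ is an integer; and*

*ii) $\displaystyle f(\mathbf x_k)-\max_{1\le\tau\le k}\Phi_\tau(\mathbf v_\tau)\le B_k'$, where $B'_k$ is $B_k$ with $f^*$ replaced by $m_1$.*

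*Proof.* i) Sum (7) over the $n=k+k_0$ indices in the stated range. Since $E_{k+n}\ge0$,

$$\sum_\tau\eta_\tau G_\tau\le B_k+\tfrac12LD^2\sum_\tau\eta_\tau^2 .$$

On this range $1/n\le\eta_\tau\le2/n$, so $\sum_\tau\eta_\tau\ge1$ and $\sum_\tau\eta_\tau^2\le4/n$. The claim follows because $G_\tau\ge0$.

ii) Up to iteration $k$, the proofs of Lemma 1 and Theorem 1 use only one property of the number $f^*$: it is at least $m_1,\dots,m_k$. We may thus replace it by $\mu:=\max_{1\le\tau\le k}m_\tau$ in (4), (6), and (10). Finally, $f(\mathbf x_0)-\mu\le f(\mathbf x_0)-m_1$. $\square$

The left side of ii) bounds the optimality error from above and needs no extra subproblem. It is therefore a stopping criterion for all three schemes.

**Other averaging schemes.** Keep $\eta_k=\frac2{k+k_0}$, and let $\delta_k=\delta$ for $k\ge1$, with any constant $\delta\in(0,1]$. Choose $j\ge1$ with $\eta_j\le\delta$. For $k\ge j$ we have $\rho_{k+1}\le\rho_k\le1$, so (11) holds. Summing from $j$ gives $f(\mathbf x_k)-f^*\le2LD^2/k+\mathcal O(1/k^2)$, where the hidden constant depends on $j$, $k_0$, and $E_j$. This covers $\delta=0.5$, which is tested in [3] but lies outside its Theorem 2.

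## 4. COMPARISON OF PROOFS

Table 2 lists the steps needed to establish all three guarantees. The proofs of [3] are in an online supplement that we have not consulted. The middle column is based on the lemmas stated in [3], the complete tracking proofs in [5, Sec. 4], and the FW-LA analysis in [8].

**Table 2.** Ingredients of the two routes

| Step | Earlier route | This note |
|---|---|---|
| Smoothness bound (8) | all schemes | all schemes |
| Lower model and (9) | FW-LA | all schemes |
| Uniform bound on the tracking error | FW-SA | not needed |
| Decay of the tracking error, by Young's inequality and induction | FW-EA | not needed |
| Auxiliary constants satisfying [3, eq. (8)] | FW-EA | not needed |
| Error bound for an inexact subproblem | FW-SA, FW-EA | not needed |
| Rate recursions to solve | three | one |

The only added work is to check that $\rho_k$ is nonincreasing. The constants also improve. For a single objective, [5, Theorems 4.8 and 4.11] give leading constants $3$ for FW-SA and more than $14$ for FW-EA, whereas Corollary 1 gives $2$ for both.

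Moreover, smoothness enters only through (8). Hence $LD^2$ can be replaced in all our upper bounds by the affine-invariant curvature constant of [2].

## 5. CONCLUSIONS AND FUTURE WORK

The convergence guarantees for FW-SA, FW-EA, and FW-LA are instances of one inequality. Once the error of the lower bound is weighted by $\eta_k/\delta_k$, the subproblem's solution cancels from the analysis and the classical FW recursion remains.

For FW-SA and FW-EA, Corollary 2 controls the best gap in a window and the gap to the best lower bound. It does not determine the worst-case rate of $G_k$ itself at every iteration, which we leave open.
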